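\documentclass[preprint,aps]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Pw}{\mathbf P_w}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}
\title{Many body density of states in the edge of the spectrum: a weak interaction changes the exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $g$ independent random matrix subunits of fixed size on a cube in $\mathbb Z^d$, for example Gaussian ones or Wishart ones with bounded density. Neighbours are coupled by a density--density interaction of strength $\lambda$ through one orbital. For $\lambda=0$ and $g\to\infty$, the logarithm of the number of levels within $g\varepsilon$ of the ground state is of order $g\varepsilon^{(\beta+1)/(\beta+2)}$ at small $\varepsilon$, where $\beta=1,2$ is the symmetry parameter. We prove that, in every dimension, every sufficiently small $\lambda\ne0$ lowers this exponent, by an amount lying between two constant multiples of $|\lambda|^{\beta+1}$. The same holds for the exponent $\beta+1$ of the low temperature entropy.
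\end{abstract}

\maketitle

\section{Introduction}

Take a large number $g$ of subunits, each described by a random matrix, and let neighbouring subunits interact weakly. If the interaction is dropped, the many body density of states ({\it mdos}) is the convolution of the single body ones. Shukla \cite{shukla} studied this convolution near the lower edge for Gaussian, Wishart and Brownian ensembles, arguing that the levels there may be too far apart for an interaction to mix them. That paper ends by asking how far interacting systems deviate from the convolution, and how the deviation depends on the interaction.

The analysis in \cite{shukla} concerns the ensemble averaged {\it mdos} of large subunits. Here we fix the size of the subunits, let $g\to\infty$, and count the levels of a typical sample above its ground state. Without interaction this count is governed by level repulsion. A subunit has a gap below $T$ with probability of order $T^{\beta+1}$, so the entropy per subunit at temperature $T$ is of that order. This is the mechanism behind the known heat capacity of small metal particles \cite{ge}. It gives an analogue of Bethe's formula \cite{bethe}, with exponent $(\beta+1)/(\beta+2)$ in place of $1/2$. Two questions arise:

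(i) does this edge law survive a sufficiently weak interaction?

(ii) if not, how does the error depend on the interaction strength $\lambda$?

We answer both, in every dimension, for a nearest neighbour density--density interaction through one orbital of each subunit. The law fails for every small $\lambda\ne0$, and the exponent drops by an amount of order exactly $|\lambda|^{\beta+1}$.

The heuristic reason is as follows. A row of $\ell$ subunits with gaps below $|\lambda|$ can lock into a single two level system. Its tunnelling amplitude is a product of $\ell$ independent factors, and a product can be small in many ways. This multiplies $T^{\beta+1}$ by about $(|\lambda|^{\beta+1}\log T^{-1})^{\ell-1}/(\ell-1)!$. The sum over $\ell$ is a power of $T$.

For subunits with two levels our model is the Ising model in random transverse and longitudinal fields. Without longitudinal fields, decay of ground state correlations at weak coupling was proved in \cite{ckp,klein}, and continuously varying Griffiths exponents of the chain were obtained by renormalization in \cite{fisher}. With both fields the model is not integrable; many body localization of the chain was derived in \cite{imbrie} under an assumption on level statistics. Rare regions are known to make fully random local Hamiltonians gapless \cite{mov}, and the moments of the {\it mdos} are known for large interacting subunits \cite{ml}. These results do not give the edge exponent of the present model. Our proof needs no assumption on many body level statistics. It combines several known tools, which are credited where they are used.

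Section II states the result. Section III expresses the entropy through classical trajectories and compares these with a percolation problem, which is solved in section IV. Sections V and VI prove the upper and lower bounds.

\section{Many body density of states}

Let the $g$ subunits occupy the sites $s$ of a cube $\{1,\dots,L\}^d$. Each has Hilbert space $\mathbb C^N$, with $N\ge2$ fixed. The Hamiltonian is
\begin{equation}
H=H_0+V,\qquad H_0=\sum_s h_s,\qquad V=-\lambda\sum_{\langle s,s'\rangle}n_sn_{s'} .
\label{H}
\end{equation}
Here $n_s$ is the projector on the first basis vector of subunit $s$, and the sum in $V$ runs over nearest neighbours. The coupling may have either sign; we put $J=|\lambda|$.

{\it Assumption.} The $h_s$ are independent and identically distributed real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$) matrices. Their law has a Lebesgue density which is at most $Ce^{-c\|h\|}$, and which is bounded away from zero on every compact set of positive definite matrices.

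This covers the GOE and GUE, the Gaussian Brownian ensembles at positive time, and multiparametric Gaussian ensembles with nonzero variances. It covers the Wishart ensembles built from $(N+\alpha)\times N$ matrices, with $\alpha\ge0$ in the complex case and $\alpha\ge1$ in the real case.

We write $\E$ and $\PP$ for the ensemble average and probability. Let $E_0\le E_1\le\cdots$ be the eigenvalues of $H$, and let $\mathcal N_g(E)$ be the number of them in $[E_0,E_0+E]$. The Laplace transform of the {\it mdos}, measured from the ground state, is described by
\begin{equation}
\Phi_g(t)=\log \Tr e^{-t(H-E_0)} .
\end{equation}
Let $S_g(t)$ be the von Neumann entropy of the Gibbs state at inverse temperature $t$.

For $\lambda=0$, let $\Delta$ be the gap above the lowest level of one subunit. The Vandermonde factor in the joint eigenvalue density gives $\PP(\Delta\le y)\asymp y^{\beta+1}$ for small $y$. Since $\log(1+e^{-t\Delta})\le\Phi_1(t)\le Ne^{-t\Delta}$, we get $\E\Phi_g(t)\asymp g\,t^{-(\beta+1)}$ for large $t$. The interacting system behaves differently.

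\begin{theorem}\label{main}
Under the above assumption there are $\lambda_0,c,C>0$, depending only on $d$ and the law of $h_s$, with the following property. If $0<|\lambda|\le\lambda_0$ and $t\ge t_0(\lambda)$, then
\begin{equation}
t^{-(\beta+1)+c|\lambda|^{\beta+1}}\ \le\ \frac{\E\Phi_g(t)}{g}\ \le\ \frac{\E S_g(t)}{g}\ \le\ t^{-(\beta+1)+C|\lambda|^{\beta+1}} .
\label{maineq}
\end{equation}
The upper bound holds for every cube, and the lower bound for every cube with $g\ge t$.
\end{theorem}

\begin{corollary}\label{cor}
For $0<|\lambda|\le\lambda_0$ and each $\varepsilon>0$, the limit $\Sigma(\varepsilon)=\lim_{g\to\infty}g^{-1}\log\mathcal N_g(g\varepsilon)$ exists almost surely and is not random. There are $c',C'>0$, independent of $\lambda$, such that for $\varepsilon\le\varepsilon_0(\lambda)$
\begin{equation}
\varepsilon^{\frac{\beta+1}{\beta+2}-c'|\lambda|^{\beta+1}}\le \Sigma(\varepsilon)\le \varepsilon^{\frac{\beta+1}{\beta+2}-C'|\lambda|^{\beta+1}} .
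\label{betheeq}
\end{equation}
Moreover $\PP(E_1-E_0\le y)\le4g\,y^{\beta+1-C|\lambda|^{\beta+1}}$ for every cube and every $y\le1/t_0(\lambda)$.
\end{corollary}

\begin{proof}
Cut the cube into independent blocks of side $r$. This moves each excitation energy by at most $g\epsilon_r$, where $\epsilon_r=2dJ/r$. By the law of large numbers, $\Phi_g/g$ for the cut system converges to a smooth function $\phi_r$. Hence $\Phi_g/g$ for $H$ converges to a function $\phi$ with $|\phi(t)-\phi_r(t)|\le t\epsilon_r$.

Put $\Sigma(\varepsilon)=\inf_{t\ge0}[t\varepsilon+\phi(t)]$, and define $\Sigma_r$ likewise from $\phi_r$. Chernoff's bound gives $\limsup g^{-1}\log\mathcal N_g(g\varepsilon)\le\Sigma(\varepsilon)$. Cram\'er's theorem for the independent blocks, in the G\"artner--Ellis form, shows that the $\liminf$ is at least $\Sigma_r(\varepsilon-\epsilon_r)\ge\Sigma(\varepsilon-2\epsilon_r)$. As $\Sigma$ is concave, letting $r\to\infty$ identifies the limit.

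An upper or lower bound $t^{-a}$ on $\phi$ at large $t$ gives the corresponding bound of order $\varepsilon^{a/(a+1)}$ on $\Sigma$ at small $\varepsilon$. This proves eq.~(\ref{betheeq}). Finally, $E_1-E_0\le1/t$ implies $\Phi_g(t)\ge\log(1+e^{-1})>1/4$, and Markov's inequality gives the last statement.
\end{proof}

The same transformation gives $\Sigma(\varepsilon)\asymp\varepsilon^{(\beta+1)/(\beta+2)}$ at $\lambda=0$. The ratio of the interacting $\Sigma$ to the non-interacting one therefore diverges as $\varepsilon\to0$.

In what follows $c,C$ denote positive constants independent of $\lambda$, $t$ and $g$. The symbol $o(1)$ refers to $t\to\infty$ at fixed $\lambda$, uniformly in $g$.

\section{Random matrix subunits in imaginary time}

\subsection{Tridiagonal form}

A unitary transformation fixing the first basis vector brings $h_s$ to tridiagonal form, with diagonal entries $a_1,\dots,a_N$ and off-diagonal entries $-b_1,\dots,-b_{N-1}<0$. It leaves $V$ unchanged. Lebesgue measure is mapped to a multiple of
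\begin{equation}
\prod_{i=1}^N da_i\ \prod_{i=1}^{N-1}b_i^{\beta(N-i)-1}\,db_i ,
\label{jac}
\end{equation}
see \cite{de}. The law of $(a,b)$ has a density relative to (\ref{jac}) obeying the two bounds of our assumption. We use this basis from now on.

The Feynman--Kac formula writes $\Tr e^{-tH}$ as an integral over periodic trajectories $\sigma_s(u)\in\{1,\dots,N\}$, with positive weights. A jump between $i$ and $i+1$ has weight $b_i$, and the diagonal part of $H$ contributes the exponential of minus its time integral. We write $n_s(u)=1[\sigma_s(u)=1]$, and $\langle\cdot\rangle$ for averages over trajectories.

The kernel $K=e^{-xh_s}$ has positive entries and nonnegative $2\times2$ minors \cite{karlin}. Indeed it is a limit of powers of $1-xh_s/m$, whose $2\times2$ minors are nonnegative for large $m$. Order the states of each subunit so that state $1$ is the highest. If $\lambda<0$, reverse this order on the odd sublattice. Then every Trotter approximation satisfies the FKG lattice condition. By Holley's inequality \cite{ghm}, the trajectories are therefore stochastically increasing in their boundary values.

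The first lemma measures how quickly one subunit forgets its state.

\begin{lemma}\label{one}
For $x\ge1$ there is a positive vector $\varphi$ such that
\begin{equation}
\frac{K(i,j)}{1+v}\le\varphi(i)\varphi(j)\le K(i,j),\qquad
v=\frac{C(1+\|h\|)^N}{x\,b_1\cdots b_{N-1}}\,e^{-x\Delta/4}.
\label{v}
\end{equation}
For $1/2\le\theta<\beta$ one has $\E v^\theta\le Cx^{-1-\theta}/(\beta-\theta)$.
\end{lemma}

\begin{proof}
Let $m_{kl}\ge0$ be the mixed second differences of $\log K$. Then, for some function $f$,
\[
\log K(i,j)=f(i)+f(j)+\tfrac14\sum_{k,l}m_{kl}\operatorname{sgn}(i-k-\tfrac12)\operatorname{sgn}(j-l-\tfrac12).
\]
The $m_{kl}$ sum to $2\log(1/p)$, where $p=K(1,N)/\sqrt{K(1,1)K(N,N)}$. The last term therefore oscillates by at most $\log(1/p)$, and we can choose $\varphi$ with $pK\le\varphi\varphi^T\le K$.

Shift the eigenvalues of $h$ so that they are $0=e_1<e_2=\Delta\le\dots\le e_N$. By interlacing, $K(1,1)K(N,N)-K(1,N)^2\le e^{-x\Delta}$. Thus $1/p\le1+e^{-x\Delta/2}/K(1,N)$. The corner entry of $(h+z)^{-1}$ is $\prod b_i/\prod(e_j+z)$, so
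\[
K(1,N)=\prod_i b_i\int_{y_j\ge0,\ y_2+\dots+y_N\le x}e^{-\sum_{j\ge2}e_jy_j}\,dy\ \ge\ c\,\frac{\min(x,1/\Delta)}{(1+\|h\|)^{N}}\prod_ib_i .
\]
For the last step, restrict to $y_2\le\frac12\min(x,1/\Delta)$ and $y_j\le[2N(1+\|h\|)]^{-1}$ for $j\ge3$. This proves eq.~(\ref{v}).

Now let $e_1(a)$ be the unshifted lowest eigenvalue, and suppose $\Delta\le y$. Choose $i$ at which the ground state has weight at least $1/N$, and put $z=2Ny$. Lowering $a_i$ by $z$ lowers $e_1$ by at least $2y$. Raising $a_i$ by $z$ raises $e_1$ by at most $y$, because some combination of the two lowest eigenvectors vanishes at $i$. So the second difference of $-e_1$ in $a_i$, with step $z$, is at least $y$.

Since $e_1$ is concave in $a_i$ with slope in $[0,1]$, this second difference is nonnegative and has integral at most $z^2$. It is thus at least $y$ on a set of length at most $4N^2y$. Consequently $\int e^{-c\sum|a_i|}\,1[\Delta\le y]\,da\le Cy$, uniformly in $b$.

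The integral of $e^{-\theta x\Delta/4}$ over $a$ therefore contributes $C/x$ to $\E v^\theta$. In the integral over $b$ with the measure (\ref{jac}), only $b_{N-1}$ is singular as $\theta\to\beta$. It contributes $C/(\beta-\theta)$.
\end{proof}

\subsection{Entropy and mutual information}

Let $X=\sigma(0)$ and $Y=\sigma(t/2)$ be two opposite time slices, and let $I(t)$ be their Shannon mutual information.

\begin{lemma}\label{info}
$\Phi_g(t)\le I(t)\le S_g(t)\le2\Phi_g(t/2)$.
\end{lemma}

\begin{proof}
Let $\rho$ be the Gibbs state. The kernel of $\rho^{1/2}$ is $\sqrt{P(X,Y)}$, where $P$ is the joint law of the slices. Testing it on the unit vector $\sqrt{P(X)}$ and using Jensen's inequality gives
\[
e^{-\Phi_g/2}=\|\rho^{1/2}\|\ge\sum_{X,Y}\sqrt{P(X,Y)P(X)P(Y)}\ge e^{-I/2}.
\]
Next, $\rho=\sum_XP(X)|\psi_X\rangle\langle\psi_X|$ with $\psi_X(Y)=\sqrt{P(Y|X)}$. By Holevo's bound \cite{holevo}, a measurement on such an ensemble yields information at most $S(\rho)$ about $X$. Hence $I\le S_g$. Finally $S_g\le2\log\Tr\rho^{1/2}=2\Phi_g(t/2)-\Phi_g(t)$.
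\end{proof}

\subsection{Comparison with percolation}

Let $\eta$ be a small constant, and choose $x\in[\eta/2J,\eta/J]$ such that $t/2x$ is an integer. Divide time into intervals of length $x$. A {\it cell} is a site together with one of these intervals. The cells above one site form its {\it column}. Put
\begin{equation}
w_s=C_d\sqrt\eta+2v(h_s),
\label{w}
\end{equation}
with $v$ from eq.~(\ref{v}) and $C_d$ large, depending only on $d$. Under $\Pw$ the cells are independent, and a cell above $s$ is closed with probability $1/(1+w_s)$. We write $\mathsf c\leftrightarrow B$ if the cell $\mathsf c$ is joined to the set $B$ by a nearest neighbour path whose interior cells are open.

We allow the trajectories in some cells to be prescribed. For a prescribed column, $n_s(u)$ may be any function with values in $[0,1]$.

\begin{lemma}\label{dis}
Suppose two measures on trajectories differ only in what is prescribed on a set $B$ of cells. Then the two laws of the trajectory in a cell $\mathsf c$ differ in total variation by at most $\Pw(\mathsf c\leftrightarrow B)$.
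\end{lemma}

\begin{proof}
This is disagreement percolation \cite{bm} with auxiliary variables. Up to a constant factor, two spatially adjacent cells interact through a weight $1+f$, where $0\le f\le\kappa^2:=e^{Jx}-1$. Give each of the two cells its own Bernoulli$(\kappa)$ variable for this bond, $\xi$ and $\xi'$. Replace the weight by $1+f\xi\xi'/\kappa^2\in[1,2]$. Averaging over $\xi,\xi'$ restores the original measure.

If all the variables $\xi$ of a cell vanish, and its end states are $i,j$, declare it {\it dead} with probability $\varphi(i)\varphi(j)/K(i,j)$. Given its end states and all other cells, a cell is dead with probability at least
\[
\Big(\frac{1-\kappa}{1+\kappa}\Big)^{2d}\frac1{1+v}\ge\frac1{1+w_s}.
\]
After integration over its interior, a dead cell has weight proportional to $\varphi(i)\varphi(j)$. It couples neither to its spatial neighbours nor across time.

Attach an independent uniform variable $U$ to each cell, and call the cell closed if $U\le1/(1+w_s)$. Examine, one at a time, the unprescribed cells adjacent to $B$ or to an examined open cell. In each of the two measures, declare the examined cell dead if $U$ is at most the conditional probability of this, given the earlier declarations. A closed cell is then dead in both measures.

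When the procedure stops, all examined neighbours of unexamined cells are dead. The weight factorizes there, so the unexamined cells have the same conditional law in both measures. The cell $\mathsf c$ is examined only if $\mathsf c\leftrightarrow B$.
\end{proof}

For periodic time, an open cluster can be explored and lifted, cell by cell, into a cluster on $\mathbb Z^d\times\mathbb Z$ \cite{bs}. Upper bounds on the size and spatial extent of the latter therefore apply to periodic time too.

\section{Percolation with slow columns}

\begin{proposition}\label{perc}
There are $\eta_0,C_0>0$ and a function $R(m)=m^{o(1)}$, depending only on $d$, with the following property. Let the $w_s\ge0$ be independent and vanish outside a finite set. Suppose $\E w_s^\theta\le\eta_0$ for all $s$, with some $\theta\in[1/2,2]$. Let $\mathcal C$ be the open cluster of a given cell of $\mathbb Z^d\times\mathbb Z$. Then for large $m$:

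(a) $\E\,\Pw(\mathcal C\text{ reaches spatial distance }R(m))\le m^{-10}$;

(b) with $\PP$-probability at least $1-m^{-\theta+o(1)}$, one has $\Pw(\mathcal C\text{ reaches temporal distance }m)\le m^{-10}$;

(c) with $\PP$-probability at least $1/2$, one has $\mathbf E_w|\mathcal C|^3\le C_0$.
\end{proposition}

The proof is a multiscale analysis of the type used in \cite{klein}, with defects that carry weights, as in \cite{hoff,ms}. The point is that the exponent $\theta$ passes from the hypothesis to (b) without loss. We use the Harris and BK inequalities \cite{grimmett}. Spatial distances are in the maximum norm.

\subsection{Defects}

Let $T_0$ be a large integer depending on $d$, and set
\[
T_{k+1}=T_k^2,\qquad\Lambda_k=\lceil\log T_k\rceil^2,\qquad L_0=1,\qquad L_{k+1}=\Lambda_kL_k .
\]
Then $L_{k+1}=T_k^{o(1)}$. We can arrange $3T_{k+1}(3L_{k+1})^d\le T_k^3$ for all $k$.

At level $k$ we define a set $\mathcal S_k$ of sites, divided into {\it defects} $D$ at mutual distance greater than $3L_k$. Each defect has a weight $W(D)\ge10$.

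Let $\mathcal S_0=\{s:w_s>T_0^{-100}\}$. Its defects are the connected components for the relation ``distance at most $3$'', and $W(D)=\prod_{s\in D}T_0^{101}w_s$.

A defect of level $k$ is {\it light} if $W(D)\le T_k/\Lambda_k$, and {\it heavy} otherwise. A heavy defect gets the reduced weight
\begin{equation}
W'(D)=10\,\Lambda_k\,e^{|D|/T_k}\,W(D)/T_k\ \ge10 .
\label{red}
\end{equation}
The set $\mathcal S_{k+1}$ is the union of the heavy defects. They are grouped into components for the relation ``distance at most $3L_{k+1}$''. Each group is a defect of level $k+1$, and its weight is the product of the reduced weights of its members.

By induction,
\begin{equation}
\diam D\le4L_k\log W(D).
\label{diam}
\end{equation}
Indeed, a heavy defect has $\log W\le(1+\log T_k)\log W'$, so its diameter is at most $L_{k+1}\log W'$. Each link in a group adds at most $3L_{k+1}$.

\subsection{Crossing probabilities}

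Call an open path {\it $k$-long} if it avoids the columns of $\mathcal S_k$ and its ends differ by at least $L_k$ in space or $T_k$ in time. Let $D^+$ be the $L_k$-neighbourhood of a level $k$ defect $D$. We use the following confinement property repeatedly.

(C) Suppose an open path has spatial diameter at least $L_k$ or temporal diameter at least $T_k$, and contains no $k$-long subpath. Then it meets the columns of one defect $D$ and stays above $D^+$.

Indeed, the path must meet the columns of $\mathcal S_k$. Each piece outside them has spatial diameter less than $L_k$, so it cannot join two defects.

We prove by induction that, for every choice of the $w_s$:

(A$_k$) a $k$-long path starts at a given cell with probability at most $T_k^{-100}$;

(B$_k$) for each defect $D$ of level $k$, with probability at least $1/W(D)$ no open path in $D^+\times\{1,\dots,T_k\}$ joins the bottom to the top.

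For (A$_0$), note that the first cell must be open. For (B$_0$), close the whole bottom layer.

To prove (A$_{k+1}$), stop a $(k+1)$-long path as soon as it becomes $(k+1)$-long. It then lies in a fixed box of at most $T_k^3$ cells. Split it into three disjoint parts, all of spatial diameter at least $L_{k+1}/4$ or all of temporal diameter at least $T_{k+1}/4$. By the BK inequality, the probability that each part contains a $k$-long path is at most $(T_k^{-97})^3$.

Otherwise, by (C), one part stays above $D^+$ for a light defect $D$. By eq.~(\ref{diam}) its spatial diameter is less than $L_{k+1}/4$. It therefore crosses at least $T_k/5$ disjoint slabs of height $T_k$ above $D^+$. By (B$_k$) this has probability at most $T_k^3e^{-\Lambda_k/5}$, the prefactor counting its lowest cell. The two bounds sum to less than $T_k^{-200}$.

To prove (B$_{k+1}$), let $D$ be a group of heavy defects $D_i$. Consider three decreasing events in the time interval $\{1,\dots,T_{k+1}\}$.

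First, no $k$-long path starts above $D^+$. Second, for each light defect meeting $D^+$, its $L_k$-neighbourhood is not crossed from bottom to top. These are at most $2|D|T_k^3$ conditions, each failing with probability at most $\max(T_k^{-100},e^{-\Lambda_k})=T_k^{-100}$. By Harris's inequality they all hold with probability at least $e^{-|D|/T_k}$.

Third, no $D_i^+$ is crossed. For each $i$ this has probability at least
\[
1-\Big(1-\frac1{W(D_i)}\Big)^{T_k}\ge\frac12\min\Big(1,\frac{T_k}{W(D_i)}\Big)\ge\frac{T_k}{2\Lambda_kW(D_i)} .
\]
By (C) the three events together exclude a crossing above $D^+$. Harris's inequality and eq.~(\ref{red}) give (B$_{k+1}$).

\subsection{Ensemble average}

A {\it pattern} of level $k$ is a finite set with a nested grouping obeying the connectivity rules above, whatever the values $w_s$. Its weight $W$ is given by the same product formulas. Every defect is a pattern, and $\E W^\theta$ factorizes over disjoint patterns. Put $z_k=\exp(2\sum_{j\ge k}1/\Lambda_j)$. We claim that, for every site $s$,
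\begin{equation}
\sum_{\text{level $k$ patterns }D\ni s}z_k^{|D|}\,\E W(D)^\theta\le\mu_k:=\mu_0\prod_{j<k}\Big(\frac{10\Lambda_j}{T_j}\Big)^\theta=T_k^{-\theta+o(1)},
\label{mom}
\end{equation}
where $\mu_0=e\,z_0T_0^{202}\eta_0$.

We use the standard tree bound \cite{kp}. Suppose that $\sum_{D\ni s}\nu(D)e^{\gamma|D|}\le\mu$ for all $s$, and that each site has at most $\gamma/\mu$ sites within linking range. Then the sum of $\prod\nu(D_i)$ over connected families of disjoint sets covering $s$ is at most $\mu$. To see this, remove the member $D$ containing $s$. By induction on the number of members, the remaining components contribute at most $(1+\mu)^{|D|\gamma/\mu}\le e^{\gamma|D|}$.

At level $0$, apply this to single sites with $\gamma=1$, taking $\eta_0$ so small that $7^d\mu_0\le1/4$. For the step from $k$ to $k+1$, take $\nu(D)=z_{k+1}^{|D|}\E W'(D)^\theta$, $\gamma=1/\Lambda_k$ and $\mu=\mu_{k+1}$. The first hypothesis follows from eq.~(\ref{mom}) and $\theta/T_k\le1/\Lambda_k$. The second reads $(7L_{k+1})^d\mu_{k+1}\le1/\Lambda_k$, and holds for large $T_0$. This proves eq.~(\ref{mom}).

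Let the given cell lie above $s$. By eq.~(\ref{mom}), $\mathcal S_k$ comes within distance $L_k$ of $s$ with probability at most $(3L_k)^d\mu_k$. If it does not, (A$_k$) shows that $\mathcal C$ reaches spatial distance $L_k$ or temporal distance $T_k$ with probability at most $T_k^{-100}$.

Taking $R(m)=L_k$, with the least $k$ such that $T_k\ge m^{40}$, proves (a). Since $\sum_k(3L_k)^d\mu_k\le1/2$, with probability at least $1/2$ the bound $\Pw(|\mathcal C|>T_k^3)\le T_k^{-100}$ holds for all $k$. This proves (c).

For (b), let $T_k\le m<T_{k+1}$. By eq.~(\ref{mom}) and Markov's inequality, with probability at least $1-m^{-\theta+o(1)}$ every level $k$ defect within distance $L_k$ of $s$ has $W\le m/(T_k\log^2m)$. Assume this. Stop an open path from the given cell when it first reaches temporal distance $m$ or spatial distance $6L_k\log m$. The probability that such a path contains a $k$-long subpath is at most $m^2T_k^{-100}\le m^{-48}$.

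Otherwise (C) confines it above one $D^+$ containing $s$. By eq.~(\ref{diam}) it has then reached temporal distance $m$, crossing $\lfloor m/T_k\rfloor$ slabs. By (B$_k$) this has probability at most $2\exp(-\frac12\log^2m)$. This proves (b), and completes the proof of Proposition~\ref{perc}.

\section{Upper bound on the density of states}

By Lemma~\ref{one}, the variables (\ref{w}) satisfy $\E w_s^\theta\le C\eta^{1/4}+C_\eta J^{1+\theta}/(\beta-\theta)$. Choose first $\eta$ small, then $C_1$ large, and then $\lambda_0$ small. Proposition~\ref{perc} then applies with
\begin{equation}
\theta=\beta-C_1J^{\beta+1}.
\label{theta}
\end{equation}

\subsection{Reduction to one subunit}

Let $f(u)\in\{1,\dots,N\}$ be the rank of $\sigma_s(u)$ in the order of section III. On the time interval $[0,t]$, prescribe at both ends the highest configuration ($+$) or the lowest ($-$). Put
\[
\delta_s=\langle f(t/2)\rangle^+-\langle f(t/2)\rangle^- .
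\]
Given $X$, the slice $Y$ lies stochastically between the corresponding middle slices $Y^-$ and $Y^+$. We can thus couple so that $Y\le Y^+$, with $Y^+$ independent of $X$. Then $Y_s\ne Y_s^+$ has probability at most $\delta_s$. Writing $\mathsf H$ for Shannon entropy, Fano's inequality gives
\begin{equation}
I(X;Y)\le I(X;Y\,|\,Y^+)\le\sum_s\mathsf H(Y_s|Y_s^+)\le\sum_s\delta_s\log(eN/\delta_s).
\label{fano}
\end{equation}
We shall show that $\E\delta_s\le t^{-1-\theta+o(1)}$. By Jensen's inequality, Lemma~\ref{info} and eq.~(\ref{theta}), this gives the upper bound in Theorem~\ref{main}.

Let $B$ be the part of the cube within distance $R(t)+3$ of $s$, so that $|B|=t^{o(1)}$. Let $\delta'$ be the analogue of $\delta_s$ in $B$, with the highest states prescribed outside $B$ in both terms. By monotonicity, $\delta_s-\delta'$ is at most the change in the second term when the outside is switched to the lowest states. Lemma~\ref{dis} and Proposition~\ref{perc}(a) give $\E\delta_s\le\E\delta'+t^{-9}$.

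We may also assume that $\|h_{s'}\|\le\log^2t$ and that all $b_i\ge t^{-10}$ throughout $B$. This event $\mathcal G$ fails with probability at most $t^{-9}$.

\subsection{Slow regions and resonances}

On $\mathcal G$ we have $w_s\le\bar w:=1+C(\log t)^{2N}/\prod b_i$, where the $b_i$ are those of $h_s$. Call the sample {\it slow} if, after replacing $w_s$ by $\bar w$, a cell containing $(s,t/2)$ is connected to time $0$ or $t$ with $\Pw$-probability above $t^{-9}$. On $\mathcal G$, a sample which is not slow has $\delta'\le Nt^{-9}$, by Lemma~\ref{dis}. Slowness does not depend on the diagonal $a$ of $h_s$.

Give the off-diagonal entries of $h_s$ the measure (\ref{jac}), restricted to $b_i\le\log^2t$ and normalized. Then $\E\bar w^\theta=t^{o(1)}$. The variable equal to $\bar w$ with probability $\eta_0/\E\bar w^\theta$, and to $0$ otherwise, satisfies the hypothesis of Proposition~\ref{perc}. Part (b), with $m\asymp Jt$, therefore shows that slowness has probability at most $t^{-\theta+o(1)}$ under this measure.

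The remaining factor $1/t$ comes from integrating over $a$. As in \cite{aw}, we differentiate a difference of free energies. Replace $h_s$ by $h_s-yf$, with $f$ regarded as a diagonal matrix; this is a translation of $a$. Let $Z^\pm$ be the partition functions in $B\times[0,t/2]$ with $\pm$ at both temporal ends and the highest states outside $B$. For $u\in[0,t/2]$, this time interval is contained in $[u-t/2,u+t/2]$. Monotonicity therefore gives
\begin{equation}
\frac{\partial}{\partial y}\log\frac{Z^+}{Z^-}=\int_0^{t/2}\big(\langle f(u)\rangle^+-\langle f(u)\rangle^-\big)\,du\ \ge\ \frac t2\,\delta' .
\label{weg}
\end{equation}

The entries of the unit time kernel of $B$ are within a factor $e^{2dJ|B|}$ of the product of the single subunit kernels. The entries of each of these lie between $c\,e^{-\|h\|}\prod\min(1,b_i)$ and $e^{\|h\|}$. Changing the boundary values affects only the first and last unit time kernel. Hence $|\log(Z^+/Z^-)|\le t^{o(1)}$ on $\mathcal G$.

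The values of $y$ allowed by $\mathcal G$ form an interval, so eq.~(\ref{weg}) gives $\int\delta'\,dy\le t^{-1+o(1)}$. The density of $h_s$ is bounded, and its other coordinates range over a volume $t^{o(1)}$. We conclude that $\E[\delta';\,\mathcal G,\text{ slow}]\le t^{-1-\theta+o(1)}$, as required.

\section{Lower bound on the density of states}

We now construct the collective two level systems described in the introduction. Label the sites of a straight segment by $k=1,\dots,\ell$. The other sites form its {\it environment}. Put
\[
q_k=1[\sigma_k<N],\qquad\tau_k=(\operatorname{sgn}\lambda)^k(2q_k-1).
\]
Write $\Gamma_k$ for the entry $b_{N-1}$ of $h_k$, and $\omega_k$ for its entry $a_N$. Each flip of $\tau_k$ has weight $\Gamma_k$. A bond with $\tau_{k-1}\ne\tau_k$ is a {\it wall}.

On the segment we require
\begin{equation}
a_1\in[2,3],\quad a_2,\dots,a_{N-1}\in[4,5],\quad b_1,\dots,b_{N-2}\in[\eta,2\eta],\quad\Gamma_k\le\eta J .
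\label{param}
\end{equation}
The numbers $\omega_k\in[1,4]$ will be tuned. All these matrices lie in a fixed compact set of positive definite matrices.

We also use a consequence of the Gibbs variational principle. Replacing the state of one subunit by its $i$-th basis vector shows that, in the Gibbs state,
\begin{equation}
\Tr(\rho\,h_k)\le a_i+4dJ+t^{-1}\log N .
\label{var}
\end{equation}

\subsection{The environment}

Let $\mathcal F(\zeta,\zeta')$ be the logarithm of the partition function of the environment. Here $\zeta$ denotes the trajectories of the sites before $k$, and $\zeta'$ those of the remaining sites of the segment.

Consider percolation on the environment alone. Call the environment {\it good} if $\mathbf E_w|\mathcal C|^3\le C_0$ for the cells above all sites within distance $2$ of the segment. These are $O(\ell)$ decreasing conditions on the independent variables $w_s$. By Proposition~\ref{perc}(c) and Harris's inequality, they hold with probability at least $c^\ell$.

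In a good environment, for every $k$ and all trajectories,
\begin{equation}
|\mathcal F(\zeta,\zeta')-\mathcal F(\zeta_0,\zeta')-\mathcal F(\zeta,\zeta_0')+\mathcal F(\zeta_0,\zeta_0')|\le Jt/100 .
\label{mixed}
\end{equation}
To prove this, interpolate linearly between the fields which the segment exerts on its neighbours. The left side is at most $J^2$ times the supremum, along the interpolation, of
\[
\sum_{s,s'}\int_0^t\!\!\int_0^t|\operatorname{Cov}(n_s(u),n_{s'}(u'))|\,du\,du' .
\]
Here $s$ is a neighbour of some site $j<k$, and $s'$ is a neighbour of the rest of the segment. By Lemma~\ref{dis}, each covariance is at most the probability that the two cells are connected. Such a connection spans a distance at least $k-j$. By the third moment bound, a given cell above $s$ is connected on average to at most $C(k-j)^{-2}$ cells above the sites $s'$, with $C$ depending only on $d$. The total is at most $CJ^2tx\le C\eta Jt$. This proves eq.~(\ref{mixed}) for small $\eta$.

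\subsection{Tuning the subunits}

We choose $\omega_\ell,\omega_{\ell-1},\dots,\omega_1$ in this order. Let $k\ge2$. Remove the bond $(k-1,k)$, and prescribe the trajectories $\zeta$. Let $Z_k^q(\zeta)$ be the partition function of all other sites, with $q_k=q$ at all times. Put
\[
F_k(\zeta)=t^{-1}\log\big[Z_k^1(\zeta)/Z_k^0(\zeta)\big].
\]
By eq.~(\ref{mixed}), $F_k(\zeta)$ is within $J/50$ of its value $F_k$ at the constant trajectory $\zeta\equiv N$.

The difference $F_k-\omega_k$ does not depend on $\omega_1,\dots,\omega_k$. By eq.~(\ref{param}) it equals $-a_1+O(\eta+J+1/t)$. The condition
\begin{equation}
|F_k+\lambda/2|\le J/10
\label{tune}
\end{equation}
therefore restricts $\omega_k$ to an interval of length $J/5$ in $[1,4]$.

To choose $\omega_1$, note that eq.~(\ref{var}) makes $\langle q_1\rangle$ close to $0$ at $\omega_1=1$, and close to $1$ at $\omega_1=4$. Its derivative in $\omega_1$ lies in $[0,t/4]$. Hence
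\begin{equation}
1/3\le\langle q_1\rangle\le2/3
\label{res}
\end{equation}
on an interval of length at least $1/t$.

Let $\mathcal A$ prescribe the values of some of the $\tau_k$. Let $Z_{\mathcal A}$ be the partition function with these values held at all times, and let $Z=\Tr e^{-tH}$. The tuning makes every wall cost energy.

\begin{lemma}\label{wall}
If $\mathcal A$ prescribes opposite values at the two ends of each of $\nu$ bonds, then $Z_{\mathcal A}\le e^{-\nu Jt/4}Z$.
\end{lemma}

\begin{proof}
We may drop all other prescriptions. Let $(k-1,k)$ be the last of the $\nu$ bonds, and keep the prescriptions before $k$. Consider $t^{-1}$ times the logarithm of the ratio of the partition functions with $q_k\equiv1$ and $q_k\equiv0$. Without the bond $(k-1,k)$, this quantity is within $J/50$ of $F_k$.

Now switch that bond on gradually. It has no effect unless $q_{k-1}=q_k=1$. In that case, apply eq.~(\ref{var}) with $i=1$ to the Hamiltonian compressed to the prescribed values. With eq.~(\ref{param}) it gives $\langle1-n_{k-1}\rangle,\langle1-n_k\rangle\le1/100$. So the bond adds $\lambda q_{k-1}$ to our quantity, up to an error $J/50$.

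By eq.~(\ref{tune}), the result is within $J/4$ of $\lambda(q_{k-1}-\frac12)$. Thus reversing $\tau_k$ removes the last wall and multiplies the partition function by at least $e^{Jt/4}$. Releasing prescriptions increases it further. The lemma follows by induction on $\nu$.
\end{proof}

\subsection{Tunnelling}

\begin{lemma}\label{tun}
If in addition $Jt\prod_{k}(16\Gamma_k/J)\le1/20$, then $\tau_1(0)\ne\tau_1(t/2)$ has probability at most $1/10$.
\end{lemma}

\begin{proof}
On the cylinder formed by the segment and periodic time, draw the curves separating $\tau=1$ from $\tau=-1$. Almost surely they are simple and disjoint. Consider a curve that starts at the boundary next to site $1$. It consists of flips at sites $k_1=1,k_2,\dots,k_r$, joined by walls of durations $x_1,\dots,x_{r-1}$. There are two choices of sign at the start. At each later step there are two time directions and two choices of the next site.

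For given choices, the expected density of such curves in the flip times is at most
\begin{equation}
\prod_{i=1}^r\Gamma_{k_i}\ \exp\Big(-\frac J4\sum_ix_i\Big).
\label{dens}
\end{equation}
This is a chessboard type estimate \cite{fl}. Indeed, $Z$ times the density is the trace of a product of operators. Each flip contributes an operator of norm $\Gamma_{k_i}$. Each interval of length $y$ between consecutive flip times contributes the semigroup of $H$ compressed to the walls $\mathcal A$ which the curve has at that time. The Schatten $t/y$ norm of this factor is $Z_{\mathcal A}^{y/t}$. H\"older's inequality for traces and Lemma~\ref{wall} give eq.~(\ref{dens}).

If $\tau_1(0)\ne\tau_1(t/2)$, then site $1$ flips an odd number of times in $(0,t/2)$. One of these flips starts a curve which ends either at the other boundary, or at a flip of site $1$ in $(t/2,t)$.

A curve of the first kind has a flip at every site. Each integral over $x_i$ gives $4/J$. For $\eta\le1/32$, the expected number of these curves is therefore at most
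\[
2t\,\frac J{16}\prod_{k=1}^\ell\frac{16\Gamma_k}J\ \sum_{j\ge0}(16\eta)^j\le\frac1{20}.
\]
A curve of the second kind starts within $\sum x_i$ of time $0$ or $t/2$. The expected number of these is at most $2\sum_{r\ge2}(r-1)(16\eta)^r$, which is below $1/20$ for small $\eta$.
\end{proof}

\subsection{Counting}

Call the segment {\it resonant} if its environment is good, eqs.~(\ref{param}), (\ref{tune}) and (\ref{res}) hold, and the hypothesis of Lemma~\ref{tun} is met.

Write $\Gamma_k=\eta Je^{-y_k}$ with $y_k\ge0$, and put $M=\log(20Jt)$. The hypothesis of Lemma~\ref{tun} holds on the set $M\le\sum y_k\le M+1$, whose volume is at least $M^{\ell-1}/(\ell-1)!$. By eq.~(\ref{jac}), the density of $y_k$ is at least $cJ^\beta e^{-\beta y_k}$. Including the intervals for the $\omega_k$, we obtain
\begin{equation}
\PP(\text{resonant})\ \ge\ c^\ell\,\frac{J^{\ell-1}}{t}\,J^{\beta\ell}e^{-\beta M}\frac{M^{\ell-1}}{(\ell-1)!}\ \ge\ t^{-\beta-1-o(1)}\Big(\frac{c_1J^{\beta+1}M}{\ell}\Big)^\ell .
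\end{equation}
With $\ell=\lfloor c_1J^{\beta+1}M/e\rfloor$ this is at least $t^{-\beta-1+c_2J^{\beta+1}-o(1)}$, where $c_2=c_1/e$.

If $g\ge t/2$, the cube contains $g\,t^{-o(1)}$ segments of this length at mutual distance greater than $R(t)+3$. Let $X_i$ and $Y_i$ be the values of $\tau_1$ in the $i$-th segment at times $0$ and $t/2$.

By Lemma~\ref{dis}, conditioning on the other segments changes the law of $X_i$ by at most a connection probability. By Proposition~\ref{perc}(a), this is at most $1/12$, except for a set of samples of probability at most $t^{-8}$. Keep only the resonant segments for which this bound holds. For each of them, the conditional probability of $X_i=1$ given the other $X_j$ lies in $[1/4,3/4]$. Together with Lemma~\ref{tun} this gives
\[
I(t)\ge\sum_i\big[\mathsf H(X_i\,|\,X_j,\,j<i)-\mathsf H(X_i|Y_i)\big]\ge\tfrac15\,\#\{\text{segments kept}\},
\]
since the binary entropies of $1/4$ and $1/10$ differ by more than $1/5$.

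Thus $\E I(t)\ge g\,t^{-\beta-1+c_2J^{\beta+1}-o(1)}$. Lemma~\ref{info} gives $\Phi_g(t)\ge\frac12I(2t)$, which completes the proof of Theorem~\ref{main}.

\section{Conclusion}

For the interaction (\ref{H}) between subunits of fixed size, the convolution of single body spectra does not describe the many body edge in the limit $g\to\infty$, however weak the coupling. It undercounts the logarithm of the number of levels by a power of the excitation energy. The error in the exponent has order $|\lambda|^{\beta+1}$ in every dimension, so the non-interacting exponent is recovered as $\lambda\to0$. The two bounds of Theorem~\ref{main} suggest that the deviation becomes visible when $\log(1/T)$ is of order $|\lambda|^{-(\beta+1)}$.

Several questions remain open. We have bounded the exponent from both sides, but have not shown that $\log\Sigma(\varepsilon)/\log\varepsilon$ converges, and we have not identified the coefficient of $|\lambda|^{\beta+1}$. Strong coupling is not covered. The proof also uses the positivity and monotonicity which come from coupling through a single orbital. Whether a fully generic weak interaction changes the exponent as well is not decided here.

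\end{document}
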